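\documentclass[10pt]{article}
\usepackage{fullpage,booktabs}
\usepackage{amsmath,amssymb,amsthm}

\def \cS {\mathcal{S}}
\def \cF {\mathcal{F}}
\def \cC {\mathcal{C}}
\def \cA {\mathcal{A}}
\def \cU {\mathcal{U}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\newcommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\title{Multilinear Sets with Many Monomials and Matroid Constraints:\\ A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex hulls of multilinear sets with cardinality or matroid constraints have been described when the monomials are nested or very few. We determine all hereditary classes of monomials, with or without sign restrictions on their coefficients, that are tractable under matroid constraints. There are three thresholds, each marked by disjoint copies of a few patterns on at most three variables. Below the first, polynomial optimization over any 0-1 set reduces to linear optimization over that set. Below the second, the problem is polynomially solvable over every matroid, and the convex hull has a compact extended formulation whenever the base polytope has one. Below the third, the problem is polynomially solvable over linear matroids. All three thresholds are sharp, the last two already for disjoint cardinality constraints and for spanning trees. The main tool is a packing-covering theorem: if only boundedly many copies of the patterns are mutually separated, then the cube can be covered by polynomially many subcubes on which no copy remains.
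\end{abstract}
\keywords{binary polynomial optimization, cardinality constraint, matroid, extended formulation}

\section{Introduction}
A binary polynomial optimization problem asks for the maximum of a polynomial over a set $B\subseteq\{0,1\}^n$. Following Chen, Dash and G\"unl\"uk \cite{cdg2}, we write the objective in terms of the complemented variables $x_j=1-z_j$:
\begin{equation}\label{eq:f}
f(z)=\beta+\sum_{j=1}^n c_jz_j+\sum_{i=1}^m\gamma_i\prod_{j\in S_i}(1-z_j).
\end{equation}
Introducing a variable $\delta_i$ for each product makes the objective linear and leads to the set
\begin{equation}\label{eq:usual}
\Big\{(\delta,z)\in\{0,1\}^{m+n}:\ \delta_i=\prod_{j\in S_i}(1-z_j),\ i=1,\ldots,m,\ z\in B\Big\}.
\end{equation}
For $B=\{0,1\}^n$ this is the \emph{multilinear set} \cite{dk}. Its convex hull is known for two monomials \cite{cr}, and it has a compact extended formulation when the sets $S_i$ form a $\beta$-acyclic hypergraph \cite{dkbeta}.

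When $B$ is given by one cardinality constraint, Chen, Dash and G\"unl\"uk described the convex hull for nested monomials \cite{cdg1} and, using two auxiliary variables, for two arbitrary monomials \cite{cdg2}. They also noted that a disjunctive formulation handles any fixed number of monomials. Capelli, Del Pia and Di Gregorio \cite{cdd} later gave compact formulations, again with one cardinality constraint, for $\beta$-acyclic hypergraphs and for bounded incidence treewidth.

Less is known when there are many cardinality constraints or, more generally, a matroid constraint. Buchheim and Klein \cite{bk} and Fischer and Fischer \cite{ff} treated spanning trees with one quadratic term. Fischer, Fischer and McCormick treated matroids with nested monomials \cite{ffm1}, and with all monomials on a given subset of the variables \cite{ffm2}. Acyclicity does not help in this setting. The disjoint products $x_1x_2,x_3x_4,\ldots$ already express matroid parity, which needs exponentially many oracle calls \cite{jk,lovasz}, although it is polynomially solvable for linear matroids \cite{lovasz,ik}. Darmann et al.\ \cite{dpsw} showed that the spanning tree problem with conflicting pairs of edges is easy when the pairs are disjoint, and NP-hard when they form disjoint paths of length two.

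These results raise the question of exactly which structures on the sets $S_i$ lead to tractable problems. We answer it for all hereditary classes, that is, classes closed under deleting monomials and variables. There is no bound on the degree, and each coefficient $\gamma_i$ may have a prescribed sign. The answer is given by the following three lists of \emph{patterns}.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Patterns & What the list controls\\
\midrule
$\cF_0$ & $+x_1x_2$,\quad $-x_1x_2$ & optimization and formulations over all 0-1 sets\\
$\cF_1$ & $+x_1x_2$,\quad $-x_1x_2-x_2x_3$ & optimization and formulations over all matroids\\
$\cF_2$ & $+x_1x_2x_3$,\quad $\pm x_1x_2\pm x_2x_3$,\quad $+x_1x_2-x_1x_2x_3$ & optimization over linear matroids\\
\bottomrule
\end{tabular}
\end{center}
In each row, a class is intractable if it contains arbitrarily many disjoint copies of a listed pattern, and it is tractable otherwise (Theorem \ref{thm:main}). Thus, unless $\mathrm{P}=\mathrm{NP}$, every class that is tractable under disjoint cardinality constraints can be solved by enumeration followed by linear optimization, matroid intersection or linear matroid parity. Nested families and families of bounded size lie below the first threshold. For the size of formulations we also obtain upper and lower bounds for each individual family (Theorem \ref{thm:size}).

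The pattern-free cases and the lower bounds rest on classical results and short reductions. The main new step is Theorem \ref{thm:cover}, which shows that nothing lies between them. Its proof combines linear programming duality with $\varepsilon$-nets, a scheme used by Alon and Kleitman \cite{ak}, Ding, Seymour and Winkler \cite{dsw} and Matou\v{s}ek \cite{mat} to find small transversals. A transversal is not enough here, because an unbounded number of variables may have to be fixed to zero. We show that these variables can be specified by a bounded sample of monomials. In the related setting of stable sets, Gartland and Lokshtanov \cite{gl} reduced the exclusion of a disconnected graph to the exclusion of its components, at quasi-polynomial cost.

The rest of the paper is arranged as follows. Section \ref{sec:prelim} contains definitions and known results. Section \ref{sec:special} treats families without patterns, and Section \ref{sec:cover} reduces families with few separated patterns to this case. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:general} proves the classification.

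\section{Preliminaries}\label{sec:prelim}
Let $I$ and $J$ index the $m$ monomials and the $n$ variables, and let $N=m+n\geq2$. A \emph{signed family} $\cS=\{S_i\}_{i\in I}$ consists of subsets of $J$, not necessarily distinct, together with a partition of $I$ into \emph{positive} indices $I^+$ and \emph{negative} indices $I^-$. The polynomial \eqref{eq:f} is \emph{admissible} if $\gamma_i\geq0$ for $i\in I^+$ and $\gamma_i\leq0$ for $i\in I^-$. Its linear part is arbitrary. We write $z(S)=\sum_{j\in S}z_j$ and
\[
h_i(z)=\max\{0,\,1-z(S_i)\},
\]
so that $h_i(z)=\prod_{j\in S_i}(1-z_j)$ for binary $z$. For $B\subseteq\{0,1\}^J$, define
\[
X(\cS,B)=\big\{(\delta,z)\in\{0,1\}^I\times B:\ \delta_i\leq h_i(z),\ i\in I^+;\ \ \delta_i\geq h_i(z),\ i\in I^-\big\}.
\]
Maximizing an admissible $f$ over $B$ amounts to maximizing $c^Tz+\gamma^T\delta$ over $X(\cS,B)$. The standard linearization gives the relaxation $R(\cS,B)$ defined by $z\in\conv(B)$, $\delta\in[0,1]^I$ and
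\[
\delta_i+z_j\leq1,\quad i\in I^+,\ j\in S_i;\qquad\qquad \delta_i+z(S_i)\geq1,\quad i\in I^-.
\]

For a finite set $Y$, let $\xc(Y)$ be the least number of inequalities in an extended formulation of $\conv(Y)$. This number does not increase when we pass to a face or a projection. In particular, for every admissible $f$,
\begin{equation}\label{eq:argmax}
\xc\big(X(\cS,B)\big)\ \geq\ \xc\Big(\operatorname*{arg\,max}_{z\in B}f(z)\Big).
\end{equation}

\begin{rmk}\label{rmk:unsigned}
A monomial of unrestricted sign is listed twice, with indices $i^+\in I^+$ and $i^-\in I^-$. Then $\delta_{i^+}\leq\delta_{i^-}$ is valid, and the convex hull of \eqref{eq:usual} is the face on which all these inequalities are tight. Inequality \eqref{eq:argmax} also holds for the set \eqref{eq:usual}. Hence both our upper bounds and our lower bounds apply to that set.
\end{rmk}

We say that $B$ is a \emph{matroid} if it consists of the incidence vectors of the bases of a matroid on $J$. It is \emph{linear} if it is given by a matrix over $\mathbb{Q}$ or over a fixed finite field. Independent sets and two-sided constraints $l\leq z(J)\leq u$ can be modeled with slack variables that occur in no monomial. We call $B$ a \emph{partition set} if it is defined by cardinality constraints $z(J_r)=u_r$, where the sets $J_r$ partition $J$ and $u_r\in\{0,1\}$. A partition set is the set of spanning trees of a path with parallel edges and loops. It is therefore a linear matroid, and it satisfies $\xc(B)\leq n$. By total unimodularity, the same bound holds for the intersection of two partition sets.

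\subsection{Patterns and restrictions}
For $I'\subseteq I$ and $J'\subseteq J$, the \emph{subfamily} $\cS[I',J']$ is the family $\{S_i\cap J'\}_{i\in I'}$ on $J'$, with the same signs. A class of signed families is \emph{hereditary} if it is closed under isomorphism and under taking subfamilies.

\begin{defn}
A \emph{pattern} is a nonempty signed family in which no set is empty and every variable lies in some set. A \emph{copy} of a pattern $F$ in $\cS$ is a pair $C=(I_C,J_C)$ such that $\cS[I_C,J_C]$ is isomorphic to $F$. Put $U_C=\bigcup_{i\in I_C}S_i$. Two copies $C$ and $C'$ are \emph{separated} if $U_C\cap J_{C'}=\emptyset$ and $U_{C'}\cap J_C=\emptyset$. For a set $\cF$ of patterns, $\nu_\cF(\cS)$ is the maximum number of pairwise separated copies of members of $\cF$.
\end{defn}

Note that $J_C\subseteq U_C$. Pairwise separated copies share no variable or monomial, and together they form a subfamily that is their disjoint union.

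The lists $\cF_0,\cF_1,\cF_2$ are those of the introduction. For instance, $+x_1x_2-x_1x_2x_3$ denotes the pattern with the positive set $\{1,2\}$ and the negative set $\{1,2,3\}$. We write $\nu_r$ for $\nu_{\cF_r}(\cS)$. Every member of $\cF_{r+1}$ has a member of $\cF_r$ as a subfamily, so $\nu_0\geq\nu_1\geq\nu_2$.

The number $\nu_0$ is the largest number of monomials each of which has two variables that occur in none of the others. Thus $\nu_0\leq m$, and $\nu_0\leq k$ for a union of $k$ nested families. For an example with $\nu_1\leq1$ and $\nu_0$ unbounded, take the negative sets $A\cup T$, where $A$ ranges over a laminar family and $T$ ranges over a nested family on other variables.

A \emph{restriction} is a pair $(K,W)$ of disjoint subsets of $J$. Its \emph{subcube} consists of the binary vectors that equal 1 on $K$ and 0 on $W$. Its \emph{residual family} is
\[
\cS\big[\{i\in I:S_i\cap K=\emptyset\},\ J\setminus(K\cup W)\big].
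\]
On the subcube, an admissible polynomial for $\cS$ becomes an admissible polynomial for the residual family. The restriction is \emph{$\cF$-free} if its residual family has no copy of a member of $\cF$. Equivalently, every copy $C$ in $\cS$ of a member of $\cF$ satisfies
\begin{equation}\label{eq:destroy}
K\cap U_C\neq\emptyset\qquad\text{or}\qquad W\cap J_C\neq\emptyset.
\end{equation}

\subsection{Known results}
A set system $\cA$ \emph{shatters} a set $T$ if every subset of $T$ equals $A\cap T$ for some $A\in\cA$. Its \emph{VC-dimension} is the largest size of a shattered set.

\begin{thm}[\cite{sauer,vc,hw}]\label{thm:vc}
Let $\cA$ be a set system on a finite set $\Omega$ with VC-dimension at most $d$, where $d\geq 1$. Let $\mu$ be a probability distribution on $\Omega$, and let $0<\varepsilon\leq1/2$.
\begin{enumerate}
\item[(i)] For every $T\subseteq\Omega$, there are at most $(|T|+1)^d$ distinct sets $A\cap T$ with $A\in\cA$.
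\item[(ii)] There is a sequence of $O(d\varepsilon^{-2}\log(d/\varepsilon))$ elements of $\Omega$ such that, for every $A\in\cA$, the fraction of its terms that lie in $A$ is within $\varepsilon$ of $\mu(A)$.
\item[(iii)] There is a set of $O(d\varepsilon^{-1}\log(d/\varepsilon))$ elements of $\Omega$ that meets every $A\in\cA$ with $\mu(A)\geq\varepsilon$.
\end{enumerate}
\end{thm}

The next result is a standard form of the matroid intersection theorem. It holds because the tight rank inequalities at any point are spanned by those of a chain, and the incidence matrix of a union of two laminar families is totally unimodular.

\begin{thm}[Edmonds \cite{edmonds}; see {\cite[Chapter 41]{schrijver}}]\label{thm:edmonds}
Let $B$ be a matroid and let $\mathcal{L}$ be a laminar family on $J$. Adding integer lower and upper bounds on $z(S)$, $S\in\mathcal{L}$, to $\conv(B)$ gives an integral polytope.
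\end{thm}

\begin{thm}[Iwata and Kobayashi \cite{ik}]\label{thm:ik}
Given weighted pairs of vectors over $\mathbb{Q}$ or a fixed finite field, one can find in polynomial time a maximum-weight set of pairs whose vectors, taken together, are linearly independent.
\end{thm}

\section{Special case: restrictions without patterns}\label{sec:special}
Let $R(K,W)$ be the face of $R(\cS,B)$ on which $z$ equals 1 on $K$ and 0 on $W$. We first give two conditions under which this face is integral.

\begin{prop}\label{prop:integral}
Assume that $(K,W)$ is $\cF_0$-free, or that it is $\cF_1$-free and $B$ is a matroid. Then $R(K,W)$ is a face of $\conv(X(\cS,B))$.
\end{prop}
\begin{proof}
As $\conv(X(\cS,B))\subseteq R(\cS,B)$, it suffices to show that each $(\delta,z)\in R(K,W)$ lies in $\conv(X(\cS,B))$. In both cases, a positive set either meets $K$ or has at most one element outside $W$. Hence $\delta_i\leq h_i(z)$ for $i\in I^+$. Also, $\delta_i\geq h_i(z)$ for $i\in I^-$.

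We claim that $z$ is a convex combination $\sum_s\lambda_sz^s$ of points of $B$, with all $\lambda_s>0$, such that
\begin{equation}\label{eq:affine}
h_i(z)=\sum_s\lambda_sh_i(z^s),\qquad i\in I.
\end{equation}
The points of any convex combination giving $z$ lie in the subcube of $(K,W)$. Therefore \eqref{eq:affine} is automatic if $S_i$ meets $K$ or has at most one element outside $W$. This proves the claim in the first case. In the second case the negative residual sets form a laminar family, since two crossing sets would give a copy of $-x_1x_2-x_2x_3$. By Theorem \ref{thm:edmonds}, we can choose the points so that $\lfloor z(S)\rfloor\leq z^s(S)\leq\lceil z(S)\rceil$ for every set $S$ of this family. The function $t\mapsto\max\{0,1-t\}$ is affine between consecutive integers, so \eqref{eq:affine} holds.

Let $D_s=\prod_{i\in I^+}[0,h_i(z^s)]\times\prod_{i\in I^-}[h_i(z^s),1]$. Then $D_s\times\{z^s\}\subseteq\conv(X(\cS,B))$, and \eqref{eq:affine} gives $\delta\in\sum_s\lambda_sD_s$.
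\end{proof}

For $\cF_2$-free restrictions the relaxation need not be integral, but optimization is still possible.

\begin{prop}\label{prop:parity}
Assume that $(K,W)$ is $\cF_2$-free and that $B$ is a linear matroid. Then an admissible polynomial can be maximized in polynomial time over the points of $B$ in the subcube of $(K,W)$.
\end{prop}
\begin{proof}
Absorb the residual sets with at most one element into the affine part of the objective. The remaining sets form a laminar family, because there is no copy of $\pm x_1x_2\pm x_2x_3$. The other two patterns show that each positive set has exactly two elements and is not properly contained in another set. The objective is therefore a sum of functions of disjoint pairs of variables and of a function
\begin{equation}\label{eq:coverage}
\sum_jc_jz_j+\sum_{S\in\mathcal{L}}w_S\min\{1,z(S)\}
\end{equation}
of the other free variables, up to a constant. Here $\mathcal{L}$ is laminar and $w\geq0$.

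We build a weighted graph whose vertex set contains $J$, and declare some of the other vertices to be \emph{required}. A matching that covers all required vertices represents the vector $z$ with $z_j=1$ exactly when $j$ is covered.

A variable in $W$ is an isolated vertex. A variable in $K$ is joined, by an edge of weight zero, to a new required vertex of degree one. For a pair $\{a,b\}$ with function $g(z_a,z_b)$, add a new vertex $o$ and edges $ao$, $bo$, $ab$ of weights $g(1,0)-g(0,0)$, $g(0,1)-g(0,0)$, $g(1,1)-g(0,0)$. The four matchings of this triangle represent the four values of $(z_a,z_b)$.

For \eqref{eq:coverage}, order its variables and the sets of $\mathcal{L}$ by inclusion to get a forest whose leaves are the variables. For every node $v$ of the forest, add a required vertex $v'$, a vertex $v''$, and an edge $v'v''$ of weight zero. For a leaf $j$, add an edge $jj'$ of weight $c_j$. If $v$ has parent $S$, add an edge $v''S'$ of weight $w_S$.

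Call $v$ \emph{active} if $v'$ is not matched to $v''$. A leaf $j$ is active exactly when $z_j=1$. An active set has an active child, so it satisfies $z(S)\geq1$. Conversely, for any values of the leaves, all sets with $z(S)\geq1$ can be made active together, by matching $S'$ to $v''$ for one active child $v$. The best weight of this part of the matching, for given $z$, is thus \eqref{eq:coverage}.

It remains to find a maximum-weight matching that covers the required vertices and represents a point of $B$. Give each $j\in J$ its vector in the representation of $B$, and give every other vertex a unit vector in a new coordinate. Each edge becomes a pair of vectors. A set of such pairs is linearly independent exactly when the edges form a matching that covers an independent subset of $J$. Add a large bonus to each edge for each of its ends that is required or lies in $J$. If a matching of the desired kind exists, Theorem \ref{thm:ik} now returns an optimal one.
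\end{proof}

\section{Covering the cube by pattern-free subcubes}\label{sec:cover}
An \emph{$\cF$-free cover} is a list of $\cF$-free restrictions whose subcubes together contain $\{0,1\}^J$. In this section we construct small covers when $\nu_\cF(\cS)$ is small.

\subsection{The list $\cF_0$}
For $\cF_0$ there is a direct argument, which gives an exponent linear in $\nu_0$.

\begin{prop}\label{prop:cover0}
Every signed family has an $\cF_0$-free cover of size at most $(n+1)^{4\nu_0}$. It can be computed in time $N^{O(\nu_0+1)}$.
\end{prop}
\begin{proof}
Assume $\nu_0\geq 1$, and let $Z$ be the support of a binary vector. Start with $K=\emptyset$ and $Y=Z$, and let $\cA$ consist of the sets $S_i$ with $|S_i\cap Z|\geq2$. While $\cA\neq\emptyset$, do the following. Replace $Y$ by a minimal subset that meets every member of $\cA$ at least twice. By minimality, some $S\in\cA$ meets $Y$ in exactly two elements $a$ and $b$. Move $a$ and $b$ from $Y$ to $K$, and delete from $\cA$ all sets that contain $a$ or $b$.

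The set chosen in a round misses all later pairs, and the pair chosen in a round misses all later sets. The rounds therefore produce pairwise separated copies, and $|K|\leq2\nu_0$.

Let $G_K$ be the graph on $J\setminus K$ in which two variables are adjacent if they lie in a common set $S_i$ disjoint from $K$. Then $Z\setminus K$ is stable in $G_K$. Extend it to a maximal stable set $T$, and put $W=J\setminus(K\cup T)$. The restriction $(K,W)$ is $\cF_0$-free, and its subcube contains the given vector.

An induced matching of $G_K$ gives pairwise separated copies, so it has at most $\nu_0$ edges. A graph with this property has at most $(n+1)^{2\nu_0}$ maximal stable sets \cite{by}, and they can be listed in polynomial time per set \cite{tias}. There are at most $(n+1)^{2\nu_0}$ choices of $K$. Finally, $\nu_0$ itself can be found by enumeration within the stated time.
\end{proof}

\subsection{General lists of patterns}
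Fix a finite set $\cF$ of patterns that contains a pattern with only positive sets and a pattern with only negative sets. Each of $\cF_0,\cF_1,\cF_2$ has this property. Let $L$ bound the number of variables plus the number of sets in a member of $\cF$. In this subsection a copy means a copy of a member of $\cF$, and implied constants depend only on $\cF$. We assume that $\nu_\cF(\cS)<k$, where $k\geq2$, and we put
\[
d=2kL,\qquad\varepsilon=\frac{1}{16kL^2},\qquad I_j=\{i\in I:j\in S_i\}\quad\text{for }j\in J.
\]

\begin{lem}\label{lem:vc}
The system $\{I_j\}_{j\in J}$ has VC-dimension less than $d$. For every $T\subseteq J$, there are at most $(|T|+1)^d$ distinct sets $S_i\cap T$.
\end{lem}
\begin{proof}
Let $F$ be the disjoint union of $k$ copies of a member of $\cF$ that has only positive sets. It has $a$ variables and $b$ sets with $a+b\leq kL$, and it is not a subfamily of $\cS$.

Suppose that the positive sets shatter $kL$ variables. Identify $a$ of these with the variables of $F$, and reserve one further variable for each set of $F$. For each set of $F$, choose a positive $S_i$ whose trace is that set together with its reserved variable. The chosen indices are distinct and give a copy of $F$, a contradiction. Exchanging the roles of $I$ and $J$ shows that the sets $I_j$ do not shatter $kL$ positive indices. The same statements hold for the negative sign.

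Among any $d$ indices, $kL$ have the same sign, which proves the first claim. By Theorem \ref{thm:vc}(i), a nonempty $T$ has at most $2(|T|+1)^{kL}\leq(|T|+1)^d$ traces, which proves the second.
\end{proof}

Let $q=O(k^3\log k)$ be the bound of Theorem \ref{thm:vc}(ii) for $d$ and $\varepsilon$. A \emph{threshold set} is a set of the form
\[
\big\{j\in J:\ j\text{ lies in at least }\theta\text{ of the sets }S_{i_1},\ldots,S_{i_r}\big\},
\]
where $1\leq\theta\leq r\leq q$ are integers and the indices may repeat.

Fix $Z\subseteq J$. A \emph{move for $Z$} is either a variable $j\in Z$ or a threshold set $T$ disjoint from $Z$. In accordance with \eqref{eq:destroy}, the move $j$ \emph{destroys} a copy $C$ if $j\in U_C$, and the move $T$ destroys $C$ if $T\cap J_C\neq\emptyset$.

\begin{lem}\label{lem:frac}
For every $Z\subseteq J$ and every probability distribution on the copies, some move for $Z$ destroys a random copy with probability at least $\varepsilon$.
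\end{lem}
\begin{proof}
Draw two copies $C$ and $C'$ independently. The graph of separated pairs of copies has no clique of size $k$. By the Motzkin--Straus theorem \cite{ms}, two independent, identically distributed vertices of such a graph are adjacent with probability at most $1-1/k$. By symmetry, $J_C\cap U_{C'}\neq\emptyset$ with probability at least $1/(2k)$.

Choose $\mathbf{j}$ uniformly from $J_C$ and $\mathbf{i}$ uniformly from $I_{C'}$. For $j\in J$, put $p(j)=\Pr[j\in S_{\mathbf{i}}]$. Since $\mathbf{i}$ and $\mathbf{j}$ are independent,
\begin{equation}\label{eq:mean}
\mathbb{E}\,[p(\mathbf{j})]=\Pr[\mathbf{j}\in S_{\mathbf{i}}]\geq\frac{1}{2kL^2}=8\varepsilon.
\end{equation}
If $p(j)\geq\varepsilon$ for some $j\in Z$, then the move $j$ destroys $C'$ with probability at least $\varepsilon$. So assume that $p(j)<\varepsilon$ for all $j\in Z$.

Let $H=\{j\in J:p(j)\geq4\varepsilon\}$. By \eqref{eq:mean}, $\Pr[\mathbf{j}\in H]\geq4\varepsilon$. Lemma \ref{lem:vc} allows us to apply Theorem \ref{thm:vc}(ii) to the system $\{I_j\}$ and the distribution of $\mathbf{i}$. This gives indices $i_1,\ldots,i_r$ with $r\leq q$. Each variable of $H$ lies in at least $3\varepsilon r$ of the sets $S_{i_1},\ldots,S_{i_r}$, and each variable of $Z$ lies in fewer than $2\varepsilon r$ of them. The threshold set with $\theta=\lceil3\varepsilon r\rceil$ therefore contains $H$ and is disjoint from $Z$. It is a move for $Z$, and it destroys $C$ whenever $\mathbf{j}\in H$.
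\end{proof}

We next pass from a fraction of the copies to all of them, with a number of moves that does not depend on $N$.

\begin{lem}\label{lem:net}
For every $Z\subseteq J$, there are $O(k^2\log^2k)$ moves for $Z$ that together destroy every copy.
\end{lem}
\begin{proof}
We may assume that a copy exists. Let $\Omega$ be the set of moves for $Z$, and let $A_C\subseteq\Omega$ consist of the moves that destroy $C$. By Lemma \ref{lem:frac} and the minimax theorem, there is a distribution $\mu$ on $\Omega$ with $\mu(A_C)\geq\varepsilon$ for every copy $C$.

We bound the VC-dimension of the system $\{A_C\}$. Suppose that it shatters a set $\Omega'$ of $t$ moves. Let $J'$ be the set of variables that are moves in $\Omega'$. Let $I'$ be the set of indices used to define the threshold sets in $\Omega'$. Then $|J'|\leq t$ and $|I'|\leq tq$, and
\[
A_C\cap\Omega'=\bigcup_{i\in I_C}(S_i\cap J')\ \cup\ \bigcup_{j\in J_C}\{T\in\Omega':T\text{ is a threshold set containing }j\}.
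\]
Whether $j$ belongs to a threshold set in $\Omega'$ depends only on $I_j\cap I'$. By Lemma \ref{lem:vc} and Theorem \ref{thm:vc}(i), each $A_C\cap\Omega'$ is thus a union of at most $L$ members of one collection of at most $2(tq+1)^d$ sets. It follows that
\[
2^t\leq\big(2(tq+1)^d\big)^L,
\]
and so $t=O(k\log k)$. Theorem \ref{thm:vc}(iii) now gives $O(k^2\log^2k)$ moves that meet every $A_C$.
\end{proof}

\begin{thm}\label{thm:cover}
If $\nu_\cF(\cS)<k$, then $\cS$ has an $\cF$-free cover of size $N^{O(k^6)}$, and such a cover can be computed in time $N^{O(k^6)}$.
\end{thm}
\begin{proof}
Enumerate all collections of variables and threshold sets whose size is within the bound of Lemma \ref{lem:net}. A collection can be encoded with $O(qk^2\log^2k\,\log N)=O(k^6\log N)$ bits. For each collection, let $K$ be its set of variables and let $W$ be the union of its threshold sets. Keep $(K,W)$ if it is an $\cF$-free restriction. This can be tested in polynomial time, as there are only $N^{O(1)}$ copies.

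Let $Z$ be the support of a binary vector. The moves of Lemma \ref{lem:net} give a pair with $K\subseteq Z$ and $W\cap Z=\emptyset$ that satisfies \eqref{eq:destroy} for every copy. This pair is kept, and its subcube contains the vector.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We now show that many separated copies make the problem hard. Given pairwise separated copies, we use at most half of them as gadgets and call the variables of the others \emph{spare}. All variables that a construction does not use are fixed to zero by one cardinality constraint, and all unused monomials get coefficient zero. Because the copies are separated, each monomial of a gadget then equals the corresponding monomial of its pattern. We write $\delta_S$ for $\prod_{j\in S}(1-z_j)$.

\begin{lem}\label{lem:gadget}
Every pattern in $\cF_1\cup\cF_2$ has an admissible polynomial that is nonpositive on binary vectors and vanishes at exactly two of them, which are complementary.
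\end{lem}
\begin{proof}
For a positive set $S$, the polynomial $g_S=|S|\delta_S+z(S)-|S|$ is zero if $z$ is constant on $S$, and is at most $-1$ otherwise. For a negative set $S$ of size two, $g_S=1-2\delta_S-z(S)$ is zero if $z(S)=1$, and is $-1$ otherwise. Summing these polynomials settles every pattern except $+x_1x_2-x_1x_2x_3$. For that pattern, take
\[
2g_{\{1,2\}}+\big(1-2\delta_{\{1,2,3\}}-z_1-z_3\big).
\]
If $z_1\neq z_2$, its value is at most $-1$. If $z_1=z_2$, its value is zero when $z_1+z_3=1$ and is $-1$ otherwise.
\end{proof}

A \emph{switch with $t$ ports} consists of some variables, some disjoint equations $z_a+z_b=1$, a nonpositive admissible polynomial, and $t$ distinguished variables, called ports, that occur in none of the equations. We require that exactly two solutions of the equations make the polynomial vanish, one with all ports equal to 0 and one with all ports equal to 1.

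A copy of a member of $\cF_1$ gives a switch with two ports. For $+x_1x_2$, the ports are $z_1$ and $z_2$. For $-x_1x_2-x_2x_3$, they are $z_1$ and $z_3$, and $z_2$ is put in an equation with a spare variable.

Two copies of members of $\cF_2$ give a switch with three ports. If the polynomial of Lemma \ref{lem:gadget} forces all three variables of one copy to be equal, use that copy alone. Otherwise we can name the variables so that the two polynomials force $z_a=z_b=1-z_c$ and $z_{a'}=z_{b'}=1-z_{c'}$. Add the equation $z_c+z_{a'}=1$, put $z_{c'}$ in an equation with a spare variable, and take $z_a,z_b,z_{b'}$ as ports.

\begin{prop}\label{prop:lb1}
For every signed family $\cS$, there is a partition set $B$ with $\xc(X(\cS,B))\geq2^{\Omega(\sqrt{\nu_1})}$. Moreover, a deterministic algorithm that maximizes admissible polynomials for $\cS$ over arbitrary matroids needs $2^{\Omega(\nu_1)}$ calls to an independence oracle.
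\end{prop}
\begin{proof}
Take a complete graph with an even number $t=\Theta(\sqrt{\nu_1})$ of vertices. Use one switch with two ports for each edge, and assign its ports to the two ends of the edge. Require that the ports assigned to each vertex sum to one. Together with the equations of the switches, this defines a partition set $B$. Let $f$ be the sum of the polynomials of the switches. Its maximizers in $B$ correspond to the perfect matchings of the graph. The perfect matching polytope has extension complexity $2^{\Omega(t)}$ \cite{rothvoss}, so the first claim follows from \eqref{eq:argmax}.

For the second claim we use the argument of \cite{jk,lovasz}. Take $2t=\Theta(\nu_1)$ switches, and let $\cU$ consist of the $\binom{2t}{t}$ sets formed by the ports of $t$ switches. Any two members of $\cU$ differ in at least four elements. Hence, for every $\cU'\subseteq\cU$, the sets of $2t$ ports outside $\cU'$ are the bases of a matroid in which all smaller sets are independent. Take the direct sum with the partition constraints on the other variables. The sum of the switch polynomials attains zero exactly when $\cU'\neq\cU$. To distinguish $\cU'=\cU$ from $\cU'=\cU\setminus\{A\}$, the algorithm must query a set whose ports are exactly $A$. On the instance with $\cU'=\cU$, it therefore makes at least $|\cU|$ queries.
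\end{proof}

\begin{prop}\label{prop:lb2}
Fix $F\in\cF_2$. Maximizing an admissible polynomial over a partition set is NP-hard, even if $\cS$ is a disjoint union of copies of $F$.
\end{prop}
\begin{proof}
Consider an instance of exact cover by 3-sets \cite{gj} in which every element lies in some 3-set. Use one switch with three ports for each 3-set, and assign the ports to its three elements. Require that the ports assigned to each element sum to one. The sum of the switch polynomials attains zero on this partition set exactly when there is an exact cover.
\end{proof}

\begin{prop}\label{prop:lb0}
For every signed family $\cS$, there is an intersection $B$ of two partition sets with $\xc(X(\cS,B))\geq2^{\Omega(\nu_0^{1/4})}$. For each $F\in\cF_0$, maximizing an admissible polynomial over such an intersection is NP-hard, even if $\cS$ is a disjoint union of copies of $F$.
\end{prop}
\begin{proof}
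Let $G=(V,E)$ be a graph without isolated vertices. For each $v\in V$, arrange $2\deg(v)$ variables in a cycle, and require that consecutive variables sum to one. These equations split into two systems of disjoint equations. They force the odd positions to have a common value $s_v$ and the even positions to have the value $1-s_v$.

For each edge $uv$, take a copy with variables $a$ and $b$, and put $a$ in an odd position of the cycle of $u$. If the copy is negative, put $b$ in an odd position of the cycle of $v$ and let $g_{uv}=-\delta_{\{a,b\}}$. If it is positive, put $b$ in an even position and let $g_{uv}=\delta_{\{a,b\}}+z_a-1$. Fill the remaining positions with spare variables. In both cases $g_{uv}=-(1-s_u)(1-s_v)$ on $B$. The construction uses $O(|E|)$ copies.

The maximizers of $\sum g_{uv}$ correspond to the vertex covers of $G$. There are graphs on $t$ vertices whose stable set polytope, and hence whose vertex cover polytope, has extension complexity $2^{\Omega(\sqrt{t})}$ \cite{fmptw}. Taking $t=\Theta(\sqrt{\nu_0})$ in \eqref{eq:argmax} gives the first claim. The second holds because maximizing $(|V|+1)\sum g_{uv}-\sum s_v$ finds a minimum vertex cover.
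\end{proof}

\section{General case}\label{sec:general}
We first combine the preceding results for a single, arbitrary family.

\begin{thm}\label{thm:size}
Let $\cS$ be a signed family.
\begin{enumerate}
\item[(i)] For every $B\subseteq\{0,1\}^J$, we have $\xc(X(\cS,B))\leq N^{O(\nu_0+1)}(\xc(B)+1)$. For some intersection $B$ of two partition sets, $\xc(X(\cS,B))\geq2^{\Omega(\nu_0^{1/4})}$.
\item[(ii)] For every matroid $B$, we have $\xc(X(\cS,B))\leq N^{O((\nu_1+1)^6)}(\xc(B)+1)$. For some partition set $B$, $\xc(X(\cS,B))\geq2^{\Omega(\sqrt{\nu_1})}$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), take the cover of Proposition \ref{prop:cover0}. For (ii), take the $\cF_1$-free cover of Theorem \ref{thm:cover} with $k=\nu_1+2$. Every point of $X(\cS,B)$ lies in $R(K,W)$ for some restriction of the cover, so Proposition \ref{prop:integral} gives
\begin{equation}\label{eq:hull}
\conv(X(\cS,B))=\conv\Big(\bigcup_{(K,W)}R(K,W)\Big).
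\end{equation}
Each $R(K,W)$ has an extended formulation with $\xc(B)+O(N^2)$ inequalities. The upper bounds follow from the disjunctive formulation of Balas \cite{balas}. The lower bounds are Propositions \ref{prop:lb0} and \ref{prop:lb1}.
\end{proof}

In particular, a sequence of families has formulations of quasi-polynomial size under all systems of disjoint cardinality constraints if and only if $\nu_1$ is polylogarithmic in $N$. For hereditary classes we obtain the exact polynomial boundary, which is our main result.

\begin{thm}\label{thm:main}
Let $\cC$ be a hereditary class of signed families. Consider the sets $X(\cS,B)$ with $\cS\in\cC$, and the problem of maximizing an admissible polynomial with rational coefficients over $B$.
\begin{enumerate}
\item[(i)] If $\nu_0$ is bounded on $\cC$, then $\xc(X(\cS,B))\leq N^{O(1)}(\xc(B)+1)$ for every $B$, and the problem is solvable in polynomial time given a linear optimization oracle for $B$. Otherwise, for intersections of two partition sets, the problem is NP-hard and $\xc(X(\cS,B))$ can be $2^{\Omega(N^{1/4})}$.
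\item[(ii)] If $\nu_1$ is bounded on $\cC$, then $\xc(X(\cS,B))\leq N^{O(1)}(\xc(B)+1)$ for every matroid $B$, and the problem is solvable in polynomial time given an independence oracle. Otherwise, deterministic algorithms need $2^{\Omega(N)}$ oracle calls, and $\xc(X(\cS,B))$ can be $2^{\Omega(\sqrt{N})}$ for a partition set $B$.
\item[(iii)] If $\nu_2$ is bounded on $\cC$, then the problem is solvable in polynomial time over linear matroids. Otherwise, it is NP-hard over partition sets.
\end{enumerate}
\end{thm}
\begin{proof}
Suppose that $\nu_r$ is bounded on $\cC$. The upper bounds on $\xc$ follow from Theorem \ref{thm:size}. By Theorem \ref{thm:cover}, we can compute an $\cF_r$-free cover in polynomial time, so it suffices to optimize over the points of $B$ in each subcube.

For $r=0$, the objective is affine on the subcube. One oracle call, with large coefficients on $K\cup W$, either solves the problem there or shows that the subcube misses $B$. For $r=1$, we find an optimal vertex of $R(K,W)$ by the ellipsoid method, using polynomial-time separation over the base polytope \cite{gls}. This vertex lies in $X(\cS,B)$ by Proposition \ref{prop:integral}. For $r=2$, we apply Proposition \ref{prop:parity}.

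Now suppose that $\nu_r$ is unbounded on $\cC$. Since $\cF_r$ is finite and $\cC$ is hereditary, there is a pattern $F\in\cF_r$ such that $\cC$ contains every disjoint union of copies of $F$. These families satisfy $\nu_r=\Omega(N)$. The claims follow from Propositions \ref{prop:lb0}, \ref{prop:lb1} and \ref{prop:lb2}.
\end{proof}

Partition sets are graphic, graphic matroids are linear, and spanning tree polytopes have compact formulations \cite{martin}. Hence the boundaries for spanning trees are the same as for disjoint cardinality constraints. Two choices of signs deserve a separate statement. The first follows from Remark \ref{rmk:unsigned}, and the second from the fact that $\nu_1=\nu_2$ when all signs are negative.

\begin{cor}
Consider a hereditary class of families of monomials, under disjoint cardinality constraints or over spanning trees.
\begin{enumerate}
\item[(i)] The sets \eqref{eq:usual} have polynomial-size extended formulations if and only if the class excludes $k$ disjoint copies of $\{x_1x_2\}$ for some $k$. Optimization with coefficients of arbitrary sign is polynomial if, for some $k$, the class excludes both $k$ disjoint copies of $\{x_1x_2x_3\}$ and $k$ disjoint copies of $\{x_1x_2,x_2x_3\}$. It is NP-hard otherwise.
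\item[(ii)] Suppose that all coefficients $\gamma_i$ are nonpositive, so that the objective is a weighted coverage function plus an affine function. If the class excludes $k$ disjoint copies of $\{x_1x_2,x_2x_3\}$ for some $k$, then optimization is polynomial and $X(\cS,B)$ has a polynomial-size extended formulation. Otherwise, optimization is NP-hard and such formulations do not exist in general.
\end{enumerate}
\end{cor}

The parameter $\nu_1$ also controls how many integer variables a compact model needs.

\begin{cor}
For every signed family $\cS$ and every matroid $B$, the polytope $\conv(X(\cS,B))$ is the convex hull of the projection of a mixed-binary set with $\xc(B)+N^{O(1)}$ inequalities and $O((\nu_1+1)^6\log N)$ binary variables. For some partition set $B$, every such model with $N^{O(1)}$ inequalities has at least $\Omega(\sqrt{\nu_1})-O(\log N)$ binary variables.
\end{cor}
\begin{proof}
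Use binary variables only for the bits that encode a collection in the proof of Theorem \ref{thm:cover}. As $\nu_1\leq N$, a Boolean circuit of size $N^{O(1)}$ computes the incidence vectors $\chi^K$ and $\chi^W$ and tests whether $(K,W)$ is an $\cF_1$-free restriction. Linearize its gates with continuous variables, which take the correct values whenever the inputs are binary. Require that the test succeeds, that $\chi^K\leq z\leq\mathbf{1}-\chi^W$, and that $(\delta,z)\in R(\cS,B)$. The projection is the union in \eqref{eq:hull}. Conversely, a model with $b$ binary variables and $s$ inequalities gives an extended formulation of size at most $2^b(s+1)$, so the lower bound follows from Theorem \ref{thm:size}(ii).
\end{proof}

\begin{rmk}
The exponents in our running times must grow at least linearly with the parameter. Take $k$ disjoint blocks of $2t$ variables, and let the positive sets be the nonempty even prefixes of each block. Then $\nu_0=k$. In each block, let $\delta_p$ be the monomial of the prefix of length $2p$, and consider $\sum_{p=1}^t(2\delta_p+z_{2p-1}+z_{2p}-2)$. This polynomial is nonpositive. It vanishes exactly when the block consists of an even number of zeros followed by ones. The sum over all blocks therefore has $(t+1)^k$ maximizers in the cube. At least $(t+1)^k/(n+1)$ of them have the same cardinality, and any two of these differ in at least four coordinates. The argument of Proposition \ref{prop:lb1} shows that $\Omega(n^{k-1})$ oracle calls are needed for fixed $k$.
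\end{rmk}

\section{Conclusions}
We have classified the hereditary classes of monomials that are tractable over all 0-1 sets, over all matroids, and over linear matroids. Whenever compact formulations exist under disjoint cardinality constraints, one is obtained by taking the convex hull of polynomially many integral faces of the standard linearization. The exponent in Proposition \ref{prop:cover0} has the right order, but we do not know whether the exponent in Theorem \ref{thm:cover} can be reduced to $O(k)$. Our formulations are extended ones and do not list the facets in the original space. Finally, our upper bounds apply to a single cardinality constraint, but our lower bounds use many. With one constraint, further families such as disjoint cubic monomials are tractable \cite{cdd}, and a classification of that case would have to include the unconstrained multilinear set.

\end{document}
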